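\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Depth Separation from Few Measurements:\\ Sharp Thresholds for Incremental Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear models trained from a small initialization tend to learn one component at a time. Gissin, Shalev-Shwartz and Daniely proved that this requires an exponentially small initialization at depth two and only a polynomially small one at larger depths. Their theorem concerns the population loss, under which the components do not interact. We prove the separation for deep matrix sensing on a finite sample, with non-commuting measurements whose number may be linear in the dimension. We also sharpen it: for the population loss we determine the threshold within a factor of $6$ at every depth, and the same formula governs the finite-sample problem up to a small relative change in its argument. The main step is a bound on the length of the training trajectory, which keeps the singular vectors aligned through all phases of learning. As a consequence, gradient flow with early stopping recovers a low-rank positive semidefinite matrix with distinct nonzero eigenvalues at every depth $N\ge2$, under the restricted isometry property. To our knowledge, such guarantees were previously available only for $N=2$.
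\end{abstract}

\section{Introduction}\label{sec:intro}

An over-parameterized model can fit its training set in many ways, and the optimizer decides which of them is returned. One explanation for the quality of this choice is incremental learning: the components of the model become active one after another, so that a simple solution is reached before a complicated one is tried. For linear networks this picture goes back to \citet{saxe2014} and \citet{gidel2019}. \citet{gissin2020} quantified the role of depth in it. Given two target values with ratio $r>1$, they asked how small the initialization must be for the larger value to be almost learned before the smaller one has grown appreciably. The answer is exponentially small in $1/(r-1)$ at depth two, and polynomially small at every larger depth.

That theorem is proved for decoupled scalar equations, which describe matrix sensing under the population loss. The population loss has a single minimizer, so the question of generalization does not arise for it. For small samples, \citet{gissin2020} give experiments. The theory of deep factorizations of a fully observed matrix has since been extended to gradient descent \citep{chou2024} and to a fixed perturbation of the target \citep{wang2026}. In both works the iterates stay diagonal in a fixed basis. \citet{arora2019} allow few measurements at any depth, but their characterization of the limit requires the measurements to commute.

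Other work treats interacting coordinates. The vanishing-initialization limit of diagonal networks is described by \citet{berthier2023}, \citet{pesme2023} and \citet{zhao2026}, and that of general mirror flows by \citet{berthier2026}. As the last paper points out, matrix factorization follows different dynamics from the corresponding mirror flow.

The results closest to ours allow non-commuting measurements. At depth two, \citet{li2018} and \citet{stoger2021} prove recovery under the restricted isometry property (RIP). Also at depth two, \citet{jin2023} show that for a positive semidefinite (PSD) target with distinct nonzero eigenvalues, gradient descent visits the best solution of each rank in turn as the initialization vanishes. For larger depths, \citet{li2021} analyze the first phase from an infinitesimal identity initialization, and give evidence that depth weakens the dependence on the initialization scale. We know of no result at depth three or more that follows the trajectory through all of its phases, or proves recovery, under RIP.

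We give such a result, for the model and initialization of \citet{gissin2020}. We first show that on a finite sample each leading singular value obeys the scalar population equation, with a target that moves only slightly (Theorem~\ref{thm:tracking}). From this we derive our main theorem, a depth separation for the empirical loss (Theorem~\ref{thm:separation}). In the original setting it reduces the ratio between the upper and lower bounds on the threshold, which was unbounded, to $6$ (Corollary~\ref{cor:toy}). Finally, we show that the last phase recovers the target (Theorem~\ref{thm:recovery}).

\section{Dynamical Analysis of Deep Matrix Sensing}\label{sec:dynamics}

\subsection{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The target is a $d\times d$ PSD matrix of rank $1\le R<d$ with eigendecomposition
\[
W^*=\sum_{i=1}^R\sigma_i^*u_i^*u_i^{*T},\qquad \sigma_1^*>\dots>\sigma_R^*>0 .
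\]
We set $\sigma_i^*=0$ for $i>R$ and let $\gamma=\min_{k\le R}(\sigma_k^*-\sigma_{k+1}^*)$ be the smallest gap. The sample consists of matrices $A_1,\dots,A_m\in\mathbb{R}^{d\times d}$, not necessarily symmetric, with labels $y_l=\langle A_l,W^*\rangle+\xi_l$.

The model is $W=W_N\cdots W_1$, with $N\ge2$ factors in $\mathbb{R}^{d\times d}$. We run gradient flow on the factors, with the following loss and initialization:
\begin{equation}\label{eq:model}
\ell_N=\frac{1}{2Nm}\sum_{l=1}^m\big(\langle A_l,W\rangle-y_l\big)^2,\qquad W_n(0)=\sigma_0^{1/N}I,\qquad 0<\sigma_0<\sigma_1^* .
\end{equation}
The singular values of $W(t)$ are denoted $\sigma_1(t)\ge\dots\ge\sigma_d(t)$. The sample enters the dynamics through
\[
\M(X)=\frac1m\sum_l\langle A_l,X\rangle A_l,\qquad \Xi=\frac1m\sum_l\xi_lA_l .
\]
Throughout, $\delta,\nu\ge0$ are numbers such that
\begin{equation}\label{eq:iso}
\|\M(X)-X\|\le\delta\|X\|_*\quad\text{for all }X,\qquad\qquad\|\Xi\|\le\nu .
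\end{equation}
The population loss corresponds to $\delta=\nu=0$. The first inequality, familiar from the depth-two analyses, follows from RIP of order two. Indeed, suppose that $|\langle X,\M(X)-X\rangle|\le\delta\|X\|_F^2$ for all $X$ of rank at most two. Polarization gives $|\langle Y,\M(X)-X\rangle|\le\delta$ for rank-one $X,Y$ of unit norm, and the singular value decomposition (SVD) of a general $X$ then gives \eqref{eq:iso}.

We will use the notation
\[
p=1-\frac2N,\qquad
\Phi(x)=\int_{\sigma_0}^x\frac{dz}{z^{1+p}},\qquad
\tau=\begin{cases}\sqrt{\sigma_0\sigma_1^*}&N=2\\ 8\sigma_0&N\ge3\end{cases},\qquad
B=\|W^*\|_*+d\tau .
\]
The function $\Phi$ sets the time scale, $\tau$ will bound the singular values that should not be learned, and $B$ will control the length of the trajectory.

\subsection{Gradient Flow on a Finite Sample}

Under the population loss, the singular vectors of $W$ are constant and its singular values satisfy
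\begin{equation}\label{eq:toy}
\dot\sigma_i=\sigma_i^{1+p}(\sigma_i^*-\sigma_i),\qquad\sigma_i(0)=\sigma_0 .
\end{equation}
These are the dynamics of the toy model of \citet{gissin2020}. On a finite sample the singular vectors rotate and the equations are coupled. Our first theorem bounds the effect of this coupling.

\begin{theorem}\label{thm:tracking}
Consider gradient flow on \eqref{eq:model}. Suppose that $\varepsilon>0$ satisfies
\begin{equation}\label{eq:eps}
8\sqrt{NR}\,(\delta B+\nu)\le\varepsilon\le\gamma/8,
\end{equation}
and let $T=\Phi(\sigma_1^*)/(2\varepsilon)$. Then the following hold on $[0,T]$.
\begin{enumerate}
\item[(a)] For every $i\le R$ there is a continuous function $h_i$ such that
\[
\dot\sigma_i=\sigma_i^{1+p}\big(h_i(t)-\sigma_i\big),\qquad|h_i(t)-\sigma_i^*|\le\varepsilon .
\]
\item[(b)] $\sigma_{R+1}(t)\le\tau$.
\item[(c)] For a continuous choice of left and right singular vectors $u_i,v_i$ of $W$, and every $k\le R$,
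\[
\Big\|\sum_{i\le k}\big(u_iv_i^T-u_i^*u_i^{*T}\big)\Big\|_F\le\frac{2\varepsilon}{\gamma}.
\]
\item[(d)] $\int_0^T\|\dot W\|_*\,dt\le\frac94B$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:tracking} for the proof)]
At each moment the model moves as it would under the population loss for a nearby target $H(t)$, which satisfies $\|\dot H\|\le\delta\|\dot W\|_*$. We measure the misalignment between $W$ and $H$ by the deficit in Ky Fan's trace inequality. The rotation of the singular vectors can only decrease this deficit, so any increase is due to the motion of $H$. It follows that the total rotation of the singular vectors is at most a multiple of the initial misalignment plus the length of the path of $H$. That length is at most $\delta$ times the length of the path of $W$, which is in turn controlled by the total rotation and by $B$. For small $\delta$ these estimates close.
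\end{proof}

Condition \eqref{eq:eps} does not become more demanding as $\sigma_0\to0$, although $T$ grows like $\sigma_0^{-p}$ when $N\ge3$. This is where depth causes difficulty. The force that aligns the $k$th singular vector is of order $\sigma_k^p$. At depth two it is independent of $\sigma_k$, but in a deeper model it almost vanishes for the directions that have not yet been learned. Those directions must therefore survive the fast motion of the learned ones with almost no correction. Part (d) limits the total amount of that motion.

\section{Incremental Learning}\label{sec:incremental}

We use the notion of \citet{gissin2020}, phrased to allow for singular values that are not monotone in time.

\begin{definition}\label{def:incremental}
Let $i<j\le R$, $s\in(0,\frac14)$ and $f\in(\frac34,1)$. The pair $\sigma_i,\sigma_j$ is learned $(s,f)$-incrementally if there is a time $t$ such that
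\[
\sigma_i(t)\ge f\sigma_i^*\qquad\text{and}\qquad\sigma_j(t')\le s\sigma_j^*\quad\text{for all }t'\le t .
\]
\end{definition}

For the increasing solutions of \eqref{eq:toy}, this is equivalent to the original definition. Let $r=\sigma_i^*/\sigma_j^*$. The threshold is expressed through
\[
J=\int_s^{fr}\frac{dx}{x^{1+p}(1-x/r)},\qquad\qquad
\Theta_N(z)=\begin{cases}s\,e^{-z}&N=2\\[2pt]\big(s^{-p}+pz\big)^{-\frac{N}{N-2}}&N\ge3 .\end{cases}
\]
As $r\to1$ with $s,f,N$ fixed, $J$ tends to a positive constant. We can now state the main result.

\begin{theorem}\label{thm:separation}
Consider gradient flow on \eqref{eq:model}, with $i,j,s,f$ as in Definition~\ref{def:incremental} and $\sigma_0<s\sigma_j^*$. Suppose that for some $\beta\in(0,1)$,
\begin{equation}\label{eq:beta}
64\sqrt{NR}\,(\delta B+\nu)\le\beta\min\{\gamma,(1-f)\sigma_i^*\}.
\end{equation}
Then the pair $\sigma_i,\sigma_j$
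\begin{align*}
\text{is learned $(s,f)$-incrementally if}\quad&\sigma_0\le\sigma_j^*\,\Theta_N\Big(\frac{(1+\beta)J}{r-1}\Big),\\
\text{is not learned $(s,f)$-incrementally if}\quad&\sigma_0>6\,\sigma_j^*\,\Theta_N\Big(\frac{(1-\beta)J}{r-1}\Big).
\end{align*}
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:separation} for the proof)]
By Theorem~\ref{thm:tracking}, each of the two singular values lies between the solutions of \eqref{eq:toy} whose targets are shifted by $\pm\varepsilon$. We compare the hitting times of these solutions. After rescaling, the larger value needs time about $J/r$ to climb from $s$ to $fr$. It must gain this much time on the smaller value while the two climb to $s$, and its gain is about $\frac{r-1}{r}\int_{\sigma_0/\sigma_j^*}^sx^{-1-p}dx$. The function $\Theta_N$ inverts this integral.
\end{proof}

Both bounds are exponentially small in $1/(r-1)$ for $N=2$, and both are of order $(r-1)^{N/(N-2)}$ for $N\ge3$. When there is no sampling error we may take $\beta=0$.

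\begin{corollary}\label{cor:toy}
For the dynamics \eqref{eq:toy} and any two targets with ratio $r=\sigma_i^*/\sigma_j^*>1$, the largest initialization $\sigma_0^{th}<\sigma_j^*$ that gives $(s,f)$-incremental learning satisfies $\theta\le\sigma_0^{th}/\sigma_j^*\le6\theta$, where
\[
\theta=s\Big(\frac{(1-f)s}{f(r-s)}\Big)^{\frac1{r-1}}\quad(N=2),\qquad\qquad
\theta=\Big(s^{-p}+\frac{pJ}{r-1}\Big)^{-\frac N{N-2}}\quad(N\ge3).
\]
\end{corollary}

The factor $6$ is uniform in $N,r,s,f$. In Theorem 2 of \citet{gissin2020}, the two bounds for $N=2$ have exponents $\frac1{(1-f)(r-1)}$ and $\frac{1-s}{r-1}$, so their ratio grows exponentially as $r\to1$. For $N\ge3$ the ratio of their bounds diverges as $f\to1$.\footnote{Their upper bound for $N\ge3$ also needs a correction, since its derivation discards a term in the unfavorable direction. Take $N=3$ and let $(r,s,f)\to(1,\frac14,\frac34)$. Their bound on $\sigma_0^{th}/\sigma_j^*$ is asymptotic to $\frac{16}{27}(r-1)^3$. The integrand of $J$ is convex, so the trapezoid rule with two intervals gives $J<3.06$ in the limit, and hence $\theta>0.9(r-1)^3$. This does not affect their qualitative conclusion.} The corollary shows that the accuracy $1-f$ enters only through $J$, which grows like $\log\frac1{1-f}$.

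\section{From Incremental Learning to Generalization}\label{sec:generalization}

We now show that the last phase of learning recovers the target, and that our assumptions hold for samples far too small to determine a general matrix.

\subsection{Low-Rank Recovery}

\begin{theorem}\label{thm:recovery}
Under the assumptions of Theorem~\ref{thm:tracking}, let $t_0=3\Phi(\sigma_1^*)/\sigma_R^*$. Then $T\ge\frac43t_0$, and for all $t\in[t_0,T]$,
\[
\|W(t)-W^*\|_F\le12\big(\sqrt R\,\nu+d\tau\big)+3\|W^*\|_F\exp\Big(-\frac{(\sigma_R^*)^{1+p}}{32N}(t-t_0)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:recovery}. For $N\ge3$ and $t\ge\frac43t_0$, the last term vanishes faster than any power of $\sigma_0$, and the remaining error is $O(\sqrt R\,\nu+d\sigma_0)$.

Suppose that the labels are exact and $d\tau\le\|W^*\|_*$, and let $\kappa=\sigma_1^*/\gamma$. Then Theorems~\ref{thm:tracking} and \ref{thm:recovery} apply under RIP of order two with $\delta\le(128\sqrt N R^{3/2}\kappa)^{-1}$. At depth two, \citet{jin2023} assume RIP of order $2R+1$ with $\delta\le10^{-12}\kappa^{-4.5}R^{-1}$, a smaller constant since $\kappa\ge R$. Their theorem, which is for the symmetric factorization $UU^T$, is not contained in ours: it allows finite step sizes and random initialization, and it identifies the intermediate plateaus exactly.

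\subsection{Gaussian Measurements}

The following estimate is standard.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $C$ such that if the $A_l$ have independent standard Gaussian entries, $0<\delta\le1$ and $m\ge Cd/\delta^2$, then the first inequality in \eqref{eq:iso} holds with probability at least $1-2e^{-d}$.
\end{lemma}

\begin{proof}
It suffices to bound the four-linear form $\langle xy^T,\M(uv^T)-uv^T\rangle$ on unit vectors. For fixed vectors it is a centered average of $m$ independent copies of a product of two standard Gaussians. By Bernstein's inequality \citep{vershynin2018}, its absolute value exceeds $\delta/2$ with probability at most $2e^{-cm\delta^2}$, for an absolute $c>0$. The unit sphere has a $\frac18$-net with at most $17^d$ points, and by multilinearity the supremum of the form is at most twice its maximum absolute value on the net. A union bound over $17^{4d}$ quadruples finishes the proof.
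\end{proof}

With exact labels, Theorem~\ref{thm:separation} therefore holds with high probability once
\[
m\ge C'NRd\,\Big(\frac{\|W^*\|_*}{\beta\min\{\gamma,(1-f)\sigma_i^*\}}\Big)^2,
\]
for an absolute constant $C'$, simultaneously for all $\sigma_0<s\sigma_j^*$ with $d\tau\le\|W^*\|_*$. For recovery, $m\ge C'NRd\|W^*\|_*^2/\gamma^2$ suffices. For a target of constant size, the restriction on $\tau$ means $\sigma_0=O(1/d)$ when $N\ge3$ and $\sigma_0=O(1/d^2)$ when $N=2$. Larger initializations are covered by \eqref{eq:beta} only at the cost of more samples.

As an example, fix $s$ and $f$, and take $R=2$, $\sigma_2^*=1$, $\sigma_1^*=1+1/\log^2d$ and $\beta=\frac12$. Then $m=O(d\log^4d)$ measurements suffice, for a matrix with $d^2$ entries. For large $d$, with high probability, the depth-three model learns incrementally for every $\sigma_0\le1/(4d)$. On the same sample, the depth-two model fails to do so for every $\sigma_0\in[d^{-\log d},d^{-2}]$, since $J>\log9$ when $N=2$.

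\section{Conclusion}\label{sec:conclusion}

The separation between depth two and larger depths persists when a deep matrix model is trained on a small sample of non-commuting measurements. The threshold is given by essentially the same formula as for the population loss, and the phases of learning end near the true low-rank matrix.

Our results are for gradient flow from a scaled identity, for PSD targets with distinct nonzero eigenvalues, and for times up to $T$. We have not treated random initialization, finite step sizes, repeated eigenvalues or the limit $t\to\infty$.

\appendix

\section{Proof of Theorem \ref{thm:tracking}}\label{app:tracking}

We start with a lemma on the deficit in Ky Fan's inequality. Part (i) is the curvature lemma of \citet{vu2013}. Using a trace of this kind as a Lyapunov function for rotating eigenvectors is classical when the target is fixed \citep{brockett1991}. Here the target will depend on the trajectory.

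\begin{lemma}\label{lem:deficit}
Let $X$ be symmetric, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and $\mu_k-\mu_{k+1}\ge g>0$. Let $\Pi$ be the projector onto its top $k$ eigenvectors, let $P$ be any orthogonal projector of rank $k$, and put $P^\perp=I-P$ and $D=\tr((\Pi-P)X)$.
\begin{enumerate}
\item[(i)] $D\ge\frac g2\|\Pi-P\|_F^2$.
\item[(ii)] Unit vectors $z$ in the range of $P$ satisfy $z^TXz\ge\mu_k-D$. Those in the range of $P^\perp$ satisfy $z^TXz\le\mu_{k+1}+D$.
\item[(iii)] If $D\le g/4$, then $\|P^\perp XP\|_F^2\ge gD/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x_a$ be orthonormal eigenvectors of $X$ and let $w_a=x_a^TPx_a\in[0,1]$. Since $\sum_aw_a=k$, we have $\sum_{a\le k}(1-w_a)=\sum_{a>k}w_a=\frac12\|\Pi-P\|_F^2$. The claim follows from $D=\sum_{a\le k}\mu_a(1-w_a)-\sum_{a>k}\mu_aw_a$.

(ii) By Cauchy interlacing, the $a$th largest eigenvalue of the compression of $X$ to the range of $P$ is at most $\mu_a$. These $k$ differences sum to $D$, so each is at most $D$. Similarly, the $a$th largest eigenvalue of the compression to the range of $P^\perp$ is at least $\mu_{k+a}$, and these differences also sum to $D$.

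(iii) Let $X_0=PXP+P^\perp XP^\perp$, $\rho=\|P^\perp XP\|_F$ and $y=\|\Pi-P\|_F$. By (ii), $P$ is the projector onto the top $k$ eigenvectors of $X_0$, with a gap of at least $g/2$. Applying (i) to $X_0$ and using $\|X-X_0\|_F=\sqrt2\rho$ gives
\[
D=\tr((\Pi-P)X_0)+\tr((\Pi-P)(X-X_0))\le-\frac g4y^2+\sqrt2\rho y\le\frac{2\rho^2}g .\qedhere
\]
\end{proof}

\subsection*{The Equations of Motion}

The loss is a nonnegative polynomial in the factors. Along the flow, the integral of the squared speed is at most the initial loss, so the flow exists for all $t\ge0$, and it is analytic in $t$. Define
\[
G=\M(W^*-W)+\Xi,\qquad H=W+G=W^*+\Xi+(\M-\mathrm{Id})(W^*-W).
\]
The gradient of the loss with respect to $W$ is $-G/N$. By \eqref{eq:iso} and $\sigma_0\le\tau$,
\begin{equation}\label{eq:H}
e_0:=\|H(0)-W^*\|\le\nu+\delta B,\qquad\|\dot H\|\le\delta\|\dot W\|_* .
\end{equation}

We use two published results. First, by Theorem 1 of \citet{arora2018}, if $W_{n+1}^TW_{n+1}=W_nW_n^T$ for all $n$ at time zero, as is the case here, then
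\begin{equation}\label{eq:e2e}
\dot W=\frac1N\sum_{n=1}^N(WW^T)^{\frac{n-1}N}\,G\,(W^TW)^{\frac{N-n}N}.
\end{equation}
Second, a real analytic square matrix function on a compact interval can be written as $U\Lambda V^T$ with all three factors analytic, $U,V$ orthogonal and $\Lambda$ diagonal, where the entries of $\Lambda$ need not be ordered or nonnegative \citep{bunse1991}. Following \citet{arora2019}, we apply this to $W$ on $[0,T]$. Let $u_i,v_i$ be the columns of $U,V$ and let $\lambda_i$ be the entries of $\Lambda$. After changing signs we have $\Lambda(0)=\sigma_0I$, and therefore $U(0)=V(0)$.

For any matrix $X$ write $\wt X=U^TXV$, and let $h_i=\wt H_{ii}$. Equation \eqref{eq:e2e} becomes
\begin{equation}\label{eq:entries}
(U^T\dot WV)_{ij}=\Gamma_{ij}\wt G_{ij}=\Gamma_{ij}(\wt H-\Lambda)_{ij},\qquad
\Gamma_{ij}=\frac1N\sum_{n=1}^N|\lambda_i|^{\frac{2(n-1)}N}|\lambda_j|^{\frac{2(N-n)}N}.
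\end{equation}
The coefficients are symmetric in $i,j$ and satisfy
\begin{equation}\label{eq:Gamma}
\tfrac1N\max(|\lambda_i|,|\lambda_j|)^{1+p}\le\Gamma_{ij}\le\max(|\lambda_i|,|\lambda_j|)^{1+p}.
\end{equation}
We also have $U^T\dot WV=\dot\Lambda+(U^T\dot U)\Lambda-\Lambda(V^T\dot V)$, where $U^T\dot U$ and $V^T\dot V$ are skew-symmetric. The diagonal of this identity gives
\begin{equation}\label{eq:lambda}
\dot\lambda_i=|\lambda_i|^{1+p}(h_i-\lambda_i).
\end{equation}
Thus $|\dot\lambda_i|$ is bounded by a constant times $|\lambda_i|$ on $[0,T]$, and every $\lambda_i$ stays positive.

At $t=0$, the same identity shows that the symmetric part of $U^T\dot WU=\sigma_0^{1+p}(\wt H-\sigma_0I)$ is diagonal. Hence the $u_i(0)$ are eigenvectors of $S=\frac12(H(0)+H(0)^T)$, with eigenvalues $h_i(0)$. We number them so that $h_1(0)\ge\dots\ge h_d(0)$. Since $W^*$ is symmetric, we have $\|S-W^*\|\le e_0$ and $\|H(0)-S\|\le e_0$. By Weyl's inequality,
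\begin{equation}\label{eq:h0}
|h_i(0)-\sigma_i^*|\le e_0\qquad(1\le i\le d).
\end{equation}

\subsection*{The Continuity Argument}

Let $L(t)=\int_0^t\|\dot W\|_*$. Let $t_*$ be the largest time in $[0,T]$ such that, on $[0,t_*]$,
\begin{equation}\label{eq:boot}
L(t)\le3B\qquad\text{and}\qquad|h_i(t)-\sigma_i^*|\le\varepsilon\quad(1\le i\le d).
\end{equation}
Since $e_0<\varepsilon$, we have $t_*>0$. We will show that all inequalities in \eqref{eq:boot} are strict on $[0,t_*]$, which forces $t_*=T$. Until then, all statements and integrals refer to $[0,t_*]$. Set
\[
\eta=\nu+4\delta B,\qquad g=\gamma/2,\qquad\omega=\eta\sqrt{R/g}.
\]
Assumption \eqref{eq:eps} gives
\begin{equation}\label{eq:const}
\eta\le\frac{\varepsilon}{2\sqrt{NR}},\qquad
\omega^2\le\frac{\varepsilon^2}{2N\gamma}\le\frac\varepsilon{32}<\frac g4,\qquad
2\omega\sqrt{\frac{2N}g}\le\frac{2\sqrt2\,\varepsilon}\gamma<\frac12 .
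\end{equation}
We record three consequences of \eqref{eq:boot}.

First, $\|H-W^*\|\le e_0+\delta L\le\eta$ by \eqref{eq:H}. The singular values $\mu_1\ge\dots\ge\mu_d$ of $H$ therefore satisfy $|\mu_k-\sigma_k^*|\le\eta$, and $\mu_k-\mu_{k+1}\ge g$ for $k\le R$.

Second, if $i\le R$ and $i<j\le d$, then $h_i-h_j\ge\gamma-2\varepsilon>0$. By \eqref{eq:lambda}, $\lambda_i-\lambda_j$ has a positive derivative whenever it vanishes, so it is positive for $t>0$. In particular, $\lambda_i=\sigma_i$ for $i\le R$.

Third, \eqref{eq:lambda} gives
\begin{equation}\label{eq:bk}
\lambda_k\le\max(\sigma_0,\sigma_k^*+\varepsilon)\le B_k:=\tfrac98\sigma_k^*+\sigma_0\qquad(k\le R).
\end{equation}
For $j>R$ it gives $\frac d{dt}\Phi(\lambda_j)\le\varepsilon$. Moreover $\varepsilon T=\frac12\Phi(\sigma_1^*)\le\Phi(\tau)$: this is an equality for $N=2$, and for $N\ge3$ we have $p\ge\frac13$ and $\Phi(\tau)=(1-8^{-p})\Phi(\infty)\ge\frac12\Phi(\infty)$. Hence
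\begin{equation}\label{eq:tail}
\lambda_j\le\psi(t):=\Phi^{-1}(\varepsilon t)\le\tau\quad(R<j\le d),\qquad
\int\varepsilon\psi^{1+p}=\int\dot\psi\le\tau-\sigma_0 .
\end{equation}

\subsection*{Alignment}

To handle left and right singular vectors together, we use the symmetric dilation
\[
\wh X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.
\]
Its eigenvalues are the singular values of $X$ and their negatives. The matrix $\wh W$ has orthonormal eigenvectors $z_i=(u_i,v_i)/\sqrt2$ and $z_{d+i}=(u_i,-v_i)/\sqrt2$, with eigenvalues $\lambda_i$ and $\lambda_{d+i}:=-\lambda_i$. We define $\Gamma_{ab}$ for $a,b\le2d$ by the formula in \eqref{eq:entries}, and write $\wh H_{ab}=z_a^T\wh Hz_b$.

If $a\equiv i$ and $b\equiv j$ modulo $d$, then $z_a^T\wh Xz_b=\frac12(\pm\wt X_{ij}\pm\wt X_{ji})$, with signs that do not depend on $X$. Differentiating $\wh Wz_a=\lambda_az_a$ and using \eqref{eq:entries} therefore gives
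\[
(\lambda_a-\lambda_b)\,z_b^T\dot z_a=z_b^T\Big(\frac{d}{dt}\wh W\Big)z_a=\Gamma_{ab}\,z_b^T\wh Gz_a=\Gamma_{ab}\wh H_{ab}\qquad(a\ne b).
\]

For $1\le k\le R$, let $P_k=\sum_{a\le k}z_az_a^T$, and let $\Pi_k$ be the projector onto the top $k$ eigenvectors of $\wh H$. The latter is smooth in $t$ because $\mu_k-\mu_{k+1}\ge g$. Define
\[
D_k=\tr\big((\Pi_k-P_k)\wh H\big)\ge0,\qquad Q_k=\tr\big(\dot P_k\wh H\big),\qquad D_0=Q_0=0 .
\]
In the expansion $Q_k=2\sum_{a\le k}\sum_b(z_b^T\dot z_a)\wh H_{ab}$, the terms with $b\le k$ cancel by skew-symmetry. For $t>0$ and $a\le k<b$ we have $0<\lambda_a-\lambda_b\le2\max(|\lambda_a|,|\lambda_b|)$ and $\lambda_a\ge\lambda_k$. With \eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:Q}
Q_k=2\sum_{a\le k<b\le2d}\frac{\Gamma_{ab}}{\lambda_a-\lambda_b}\wh H_{ab}^2\ \ge\ \frac{\lambda_k^p}N\big\|P_k^\perp\wh HP_k\big\|_F^2\qquad(t>0).
\end{equation}

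With respect to $\Pi_k$, the matrix $\wh H$ is block diagonal and $\dot\Pi_k$ is block off-diagonal, so $\tr(\dot\Pi_k\wh H)=0$. Also, $\Pi_k-P_k$ has rank at most $2R$, so Lemma~\ref{lem:deficit}(i) gives $\|\Pi_k-P_k\|_*\le2\sqrt{RD_k/g}$. Together with \eqref{eq:H}, these yield
\begin{equation}\label{eq:Ddot}
\dot D_k=-Q_k+\tr\Big((\Pi_k-P_k)\frac{d}{dt}\wh H\Big)\le-Q_k+2\sqrt{RD_k/g}\;\delta\|\dot W\|_* .
\end{equation}

Next we bound $D_k(0)$. The vectors $z_a(0)$ are eigenvectors of $\wh S$, with eigenvalues $\pm h_i(0)$. By \eqref{eq:h0}, $P_k(0)$ is the projector onto the top $k$ of them, with a gap of at least $\gamma-2e_0\ge g$. Let $y=\|\Pi_k(0)-P_k(0)\|_F$. Writing $\wh H(0)=\wh S+(\wh H(0)-\wh S)$ and applying Lemma~\ref{lem:deficit}(i) to $\wh S$, we get
\[
D_k(0)\le-\frac g2y^2+\sqrt{2R}\,e_0y\le\frac{Re_0^2}g .
\]

Now divide \eqref{eq:Ddot} by $2\sqrt{D_k+\zeta}$, where $\zeta>0$, and integrate:
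\[
\sqrt{D_k(t)+\zeta}+\int_0^t\frac{Q_k}{2\sqrt{D_k+\zeta}}\le\sqrt\zeta+\sqrt{R/g}\,\big(e_0+\delta L(t)\big)\le\sqrt\zeta+\omega .
\]
Letting $\zeta\to0$ gives $D_k\le\omega^2$ and, by monotone convergence, $\int_{\{D_k>0\}}Q_k/\sqrt{D_k}\le2\omega$. Where $D_k=0$, we have $P_k=\Pi_k$ and so $Q_k=0$. Elsewhere, Lemma~\ref{lem:deficit}(iii) applies because $\omega^2<g/4$, and \eqref{eq:Q} gives $Q_k\ge\lambda_k^pgD_k/(2N)$. This implies $\sqrt{\lambda_k^pQ_k}\le\sqrt{2N/g}\,Q_k/\sqrt{D_k}$. Using \eqref{eq:const}, we conclude that
\begin{equation}\label{eq:key}
D_k\le\omega^2,\qquad\int Q_k\le2\omega^2,\qquad\int\sqrt{\lambda_k^pQ_k}\le\frac12 .
\end{equation}

\subsection*{The Effective Targets}

For $k\le R$ we have $\sum_{i\le k}h_i=\tr(P_k\wh H)=\sum_{i\le k}\mu_i-D_k$. Hence $h_k=\mu_k-D_k+D_{k-1}$, and
\begin{equation}\label{eq:hk}
|h_k-\sigma_k^*|\le\eta+\omega^2<\varepsilon .
\end{equation}
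Split $U=(U_1\ U_2)$, $V=(V_1\ V_2)$ and $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ after the first $R$ columns. For unit vectors $x,x'\in\mathbb{R}^{d-R}$, the unit vector $z=(U_2x,V_2x')/\sqrt2$ lies in the range of $P_R^\perp$, and $z^T\wh Hz=x^TU_2^THV_2x'$. By Lemma~\ref{lem:deficit}(ii),
\begin{equation}\label{eq:htail}
\|U_2^THV_2\|\le\mu_{R+1}+D_R\le\eta+\omega^2<\varepsilon .
\end{equation}
In particular $|h_j|<\varepsilon$ for $j>R$. All the bounds on the $h_i$ in \eqref{eq:boot} are therefore strict.

\subsection*{The Length of the Trajectory}

We partition the entries of $U^T\dot WV$ into three kinds of pieces and bound the integral of the nuclear norm of each piece.

\emph{The diagonal entry $(k,k)$, for $k\le R$.} This entry is $\dot\lambda_k$, which has the sign of $h_k-\lambda_k$. Hence $\frac d{dt}|h_k-\lambda_k|\le|\dot h_k|-|\dot\lambda_k|$ almost everywhere. Differentiating $h_k=\tr((P_k-P_{k-1})\wh H)$, with $P_0=0$, gives $\dot h_k=Q_k-Q_{k-1}+u_k^T\dot Hv_k$. By \eqref{eq:H}, \eqref{eq:h0} and \eqref{eq:key},
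\[
\int|\dot\lambda_k|\le|h_k(0)-\sigma_0|+\int|\dot h_k|\le\sigma_k^*+\sigma_0+e_0+\delta L(t_*)+4\omega^2\le\sigma_k^*+\sigma_0+\varepsilon\le B_k .
\]

\emph{The entries $(k,j)$ and $(j,k)$ with $k<j\le d$, for $k\le R$.} Keep only the terms of \eqref{eq:Q} with $a=k$ and $b\in\{j,d+j\}$ for such $j$. Their denominators are at most $2\lambda_k$, and $\wh H_{kj}^2+\wh H_{k,d+j}^2=\frac12(\wt H_{kj}^2+\wt H_{jk}^2)$. Thus
\[
\sum_{j=k+1}^d\Gamma_{kj}\big(\wt H_{kj}^2+\wt H_{jk}^2\big)\le2\lambda_kQ_k .
\]
The piece is the sum of a matrix with one nonzero row and a matrix with one nonzero column. Since $\Gamma_{kj}\le\lambda_k^{1+p}$, its nuclear norm is at most
\[
\Big(2\sum_{j=k+1}^d\Gamma_{kj}^2\big(\wt H_{kj}^2+\wt H_{jk}^2\big)\Big)^{1/2}\le2\lambda_k\sqrt{\lambda_k^pQ_k}.
\]
By \eqref{eq:bk} and \eqref{eq:key}, the integral of this is at most $B_k$.

\emph{The lower right block.} By \eqref{eq:entries}, this block equals
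\[
\frac1N\sum_{n=1}^N\Lambda_2^{\frac{2(n-1)}N}\,U_2^THV_2\,\Lambda_2^{\frac{2(N-n)}N}-\Lambda_2^{2+p}.
\]
By \eqref{eq:tail} and \eqref{eq:htail}, its nuclear norm is at most $\sum_{j=R+1}^d(\varepsilon\psi^{1+p}+\lambda_j^{2+p})$. Equation \eqref{eq:lambda} gives $\lambda_j^{2+p}\le\varepsilon\psi^{1+p}-\dot\lambda_j$, so $\int\lambda_j^{2+p}\le(\tau-\sigma_0)+\sigma_0=\tau$. The block therefore contributes at most $2(d-R)\tau$.

Adding the pieces, we obtain
\[
L(t_*)\le2\sum_{k\le R}B_k+2(d-R)\tau\le\tfrac94\|W^*\|_*+2d\tau\le\tfrac94B<3B .
\]

\subsection*{Summary}

All inequalities in \eqref{eq:boot} are strict, so $t_*=T$. Part (a) follows from \eqref{eq:lambda} and \eqref{eq:hk}, part (b) from \eqref{eq:tail}, and part (d) from the last display.

For part (c), let $P_k^*$ be the projector onto the top $k$ eigenvectors $(u_i^*,u_i^*)/\sqrt2$ of $\wh{W^*}$, and let $y=\|P_k^*-P_k\|_F$. By Lemma~\ref{lem:deficit}(i) and $\tr(P_k^*\wh H)\le\tr(\Pi_k\wh H)$,
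\[
\frac\gamma2y^2\le\tr\big((P_k^*-P_k)\wh{W^*}\big)\le D_k+\sqrt{2R}\,\eta y\le\frac{2R\eta^2}\gamma+\sqrt{2R}\,\eta y .
\]
Solving this inequality gives $y\le4\sqrt R\,\eta/\gamma\le\sqrt2\,\varepsilon/\gamma$. The off-diagonal blocks of $P_k-P_k^*$ are $\frac12\sum_{i\le k}(u_iv_i^T-u_i^*u_i^{*T})$ and its transpose. The norm in (c) is therefore at most $\sqrt2y\le2\varepsilon/\gamma$. \qed

\section{Proof of Theorem \ref{thm:separation} and Corollary \ref{cor:toy}}\label{app:separation}

As in \citet{gissin2020}, we compare two hitting times and split one of the integrals at $s\sigma_j^*$. We keep the part above $s\sigma_j^*$ exact, and this is what makes the bounds match.

Let $\alpha=\beta/8$ and $\varepsilon=\alpha\min\{\gamma,(1-f)\sigma_i^*\}$. By \eqref{eq:beta}, Theorem~\ref{thm:tracking} applies. Let $x_a$ be the solution of $\dot x=x^{1+p}(a-x)$ with $x(0)=\sigma_0$. For $\sigma_0<z<a$, it increases strictly and reaches $z$ at time
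\[
t(a,z)=\int_{\sigma_0}^z\frac{dx}{x^{1+p}(a-x)} .
\]
The comparison principle for scalar differential equations gives
\begin{equation}\label{eq:sandwich}
x_{\sigma_k^*-\varepsilon}(t)\le\sigma_k(t)\le x_{\sigma_k^*+\varepsilon}(t)\qquad(t\le T,\ k\in\{i,j\}).
\end{equation}
Since $\sigma_j^*-\varepsilon-s\sigma_j^*\ge\frac58\sigma_j^*$ and $\gamma\le\sigma_j^*$, the relevant times lie within this range:
\begin{equation}\label{eq:horizon}
t(\sigma_j^*\pm\varepsilon,s\sigma_j^*)\le\frac{8\Phi(\sigma_1^*)}{5\sigma_j^*}<\frac{4\Phi(\sigma_1^*)}\gamma\le T .
\end{equation}

We now divide all values by $\sigma_j^*$ and multiply time by $(\sigma_j^*)^{1+p}$. This preserves the scalar equations. In the new units $\sigma_j^*=1$, $\sigma_i^*=r$ and $\varepsilon\le\alpha\min\{1,r-1,(1-f)r\}$. For $a>fr$ and $b>s$, the inequality $t(a,fr)\le t(b,s)$ is equivalent to
\begin{equation}\label{eq:race}
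\int_s^{fr}\frac{dx}{x^{1+p}(a-x)}\le(a-b)\int_{\sigma_0}^s\frac{dx}{x^{1+p}(a-x)(b-x)} .
\end{equation}
Let $\phi=\int_{\sigma_0}^sx^{-1-p}dx$. Then $\sigma_0=\Theta_N(\phi)$, and $\Theta_N$ is strictly decreasing.

\subsection*{Sufficient Condition}

By \eqref{eq:sandwich} and \eqref{eq:horizon}, learning is incremental if \eqref{eq:race} holds for $a=r-\varepsilon$ and $b=1+\varepsilon$. For $x\le fr$ we have $a-x\ge(1-\alpha)(r-x)$, so the left side is at most $J/((1-\alpha)r)$. On the right side, $a-b\ge(1-2\alpha)(r-1)$ and $(a-x)(b-x)\le(1+\alpha)r$. It therefore suffices that
\[
\phi\ge\frac{1+\alpha}{(1-\alpha)(1-2\alpha)}\cdot\frac J{r-1}.
\]
Since $\alpha\le\frac18$, the first factor is at most $\frac{1+\alpha}{1-3\alpha}\le1+8\alpha=1+\beta$. This proves the first claim of the theorem.

\subsection*{Necessary Condition}

Suppose that Definition~\ref{def:incremental} holds at a time $t$. By \eqref{eq:sandwich} and \eqref{eq:horizon}, $\sigma_j$ exceeds $s$ immediately after time $t(1-\varepsilon,s)$, so $t\le t(1-\varepsilon,s)<T$. Since $\sigma_i(t)\ge fr$, \eqref{eq:sandwich} also gives $t\ge t(r+\varepsilon,fr)$. Hence \eqref{eq:race} holds for $a=r+\varepsilon$ and $b=1-\varepsilon$.

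The left side is now at least $J/((1+\alpha)r)$. On the right side, where $x\le\frac14$, we have $a-b\le(1+2\alpha)(r-1)$, $a-x\ge r(1-x)$ and $b-x\ge(1-\frac43\alpha)(1-x)$. Therefore
\[
\int_{\sigma_0}^s\frac{dx}{x^{1+p}(1-x)^2}\ge\frac{1-\frac43\alpha}{(1+\alpha)(1+2\alpha)}\cdot\frac J{r-1}\ge\frac{(1-\beta)J}{r-1}=:z .
\]
For $N=2$, we use $(1-x)^{-2}\le1+4x$ on $[0,\frac14]$. This gives $\phi+1\ge z$, and so $\sigma_0\le e\,\Theta_2(z)$. For $N\ge3$, we use $(1-x)^{-2}\le\frac{16}9$. This gives $\sigma_0^{-p}=s^{-p}+p\phi\ge\frac9{16}(s^{-p}+pz)$, and since $1/p\le3$ we get $\sigma_0\le(\frac{16}9)^3\Theta_N(z)$. Both constants are less than $6$, which proves the second claim.

\subsection*{The Population Case}

For the dynamics \eqref{eq:toy}, the relation \eqref{eq:sandwich} holds with $\varepsilon=0$ for all time. Both arguments above then apply with $\alpha=\beta=0$, and initializations in $[s\sigma_j^*,\sigma_j^*)$ are never incremental. This proves Corollary~\ref{cor:toy} with $\theta=\Theta_N(J/(r-1))$. For $N=2$, integration gives $J=\log\frac{f(r-s)}{(1-f)s}$, which yields the stated formula. \qed

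\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

We keep the notation of Appendix~\ref{app:tracking}. Since $\varepsilon\le\sigma_R^*/8$, we have $T\ge4\Phi(\sigma_1^*)/\sigma_R^*=\frac43t_0$. Whenever $\sigma_R\le\sigma_R^*/2$, Theorem~\ref{thm:tracking}(a) gives $\frac d{dt}\Phi(\sigma_R)\ge\frac38\sigma_R^*$. Hence
\begin{equation}\label{eq:active}
\sigma_R(t)\ge\sigma_R^*/2\qquad(t_0\le t\le T).
\end{equation}
Also, \eqref{eq:eps} and $B\ge R\gamma$ imply $\delta R\le\frac1{64}$.

For a matrix $X$, let $[X]$ be $U^TXV$ with its lower right $(d-R)\times(d-R)$ block set to zero. Then $\|[X]\|_F\le\sqrt{2R}\,\|X\|$. On $[0,T]$, define
\[
\Delta=W^*-W,\qquad x=\|[\Delta]\|_F,\qquad y=\|\Delta\|_F,\qquad q=\|[G]\|_F,\qquad b=\sqrt R\,\nu+d\tau .
\]

\subsection*{The Gradient Controls the Error}

If $w$ is in the range of $W^*$, then $U_2^Tw=U_2^T\big(\sum_{i\le R}u_i^*u_i^{*T}-U_1V_1^T\big)w$. Theorem~\ref{thm:tracking}(c) gives $\|U_2^Tw\|\le\frac14\|w\|$, and so $\|U_2^Tw\|\le\|U_1^Tw\|$. Applying this to the columns of $W^*V_2$, we get
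\[
\|U_2^TW^*V_2\|_F\le\|U_1^TW^*V_2\|_F=\|U_1^T\Delta V_2\|_F\le x .
\]
The matrix $W^*-U_1\Lambda_1V_1^T$ thus has Frobenius norm at most $\sqrt2x$, and its rank is at most $2R$. It differs from $\Delta$ by $U_2\Lambda_2V_2^T$, whose nuclear norm is at most $d\tau$. Therefore
\begin{equation}\label{eq:norms}
x\le y\le\sqrt2x+d\tau,\qquad\|\Delta\|_*\le2\sqrt R\,x+d\tau .
\end{equation}
By \eqref{eq:iso}, $\|G-\Delta\|\le\nu+\delta\|\Delta\|_*$, so
\[
x\le q+\sqrt{2R}\,\big(\nu+2\sqrt R\,\delta x+\delta d\tau\big)\le q+\sqrt2\,b+\frac x{16}.
\]
With \eqref{eq:norms}, this gives $y\le\frac{16\sqrt2}{15}q+\frac{47}{15}b$, and hence
\begin{equation}\label{eq:yq}
y^2\le5q^2+20b^2 .
\end{equation}

\subsection*{Decay of the Loss}

Let $F=\frac12\langle\Delta,\M(\Delta)\rangle+\langle\Xi,\Delta\rangle$. It differs from $N\ell_N$ by a constant, so it is nonincreasing. By \eqref{eq:iso} and \eqref{eq:norms},
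\begin{equation}\label{eq:F}
\Big|F-\frac{y^2}2\Big|\le\frac\delta2\|\Delta\|_*^2+\nu\|\Delta\|_*\le\frac{y^2}{16}+\frac{b^2}{64}+2by+\frac{b^2}4\le\frac{y^2}4+9b^2 .
\end{equation}
Together with \eqref{eq:yq}, this gives $F\le4q^2+24b^2$. On $[t_0,T]$, equations \eqref{eq:entries}, \eqref{eq:Gamma} and \eqref{eq:active} then give
\[
\dot F=-\langle G,\dot W\rangle=-\sum_{i,j\le d}\Gamma_{ij}\wt G_{ij}^2\le-\frac{(\sigma_R^*)^{1+p}}{4N}q^2\le-c\,(F-24b^2),\qquad c=\frac{(\sigma_R^*)^{1+p}}{16N}.
\]
At time zero $y\le\|W^*\|_F+b$, so \eqref{eq:F} gives $F(t_0)\le F(0)\le\frac32\|W^*\|_F^2+11b^2$. By Gr\"onwall's inequality, $F(t)\le24b^2+\frac32\|W^*\|_F^2e^{-c(t-t_0)}$. Using \eqref{eq:F} once more,
\[
y^2\le4F+36b^2\le132b^2+6\|W^*\|_F^2e^{-c(t-t_0)} .
\]
Taking square roots proves the theorem. \qed

\end{document}
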